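# FINDING AN EFFICIENT SOLUTION OF A CONVEX MULTIOBJECTIVE PROGRAM ON AN UNBOUNDED SET: A DICHOTOMY

Claude

*Autonomous unpublished manuscript*

2020 Mathematics Subject Classification: 90C29, 90C25, 90C60, 65H20.

Keywords and phrases: multiobjective program, asymptote, CHIP method, NP-completeness, existential theory of the reals, connectedness.

## Abstract

Fix a closed convex set $K$ with nonempty interior, and consider strictly feasible multiobjective programs with affine objectives, linear inequalities and constraints $Ax+b\in K$. If $K$ has no asymptote, one scalar convex program finds an efficient solution whenever there is one. For every other $K$, written in coordinates in which an asymptote is rational, we prove that deciding whether an efficient solution exists is NP-hard, already with two bounded objectives and one $K$-constraint. If $K$ is also semialgebraic over the rationals, the problem with arbitrarily many objectives and constraints is $\exists\mathbb R$-complete. Given enough objectives, an asymptote also lets the efficient set take the homotopy type of any finite complex, whereas for convex polynomial data that set is empty or contractible. This answers connectedness questions of Yen and Hieu.

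## 1. Introduction

We study the program

$$\min\ f(x)=(f_1(x),\dots,f_p(x))^T\quad\text{s.t.}\quad x\in\Omega,\tag{1.1}$$

where the $f_i$ are convex on $R^n$ and $\Omega$ is nonempty, closed and convex. Vector inequalities are componentwise. A point $x\in\Omega$ is *efficient* if no $x'\in\Omega$ has $f(x')\le f(x)$ and $f(x')\ne f(x)$. It is *weakly efficient* if no $x'\in\Omega$ has $f(x')<f(x)$. We denote the two solution sets by $E$ and $E_w$.

Lin, Zhu and Sheng [15] treated the scalarization weights as unknowns:

$$\min_{x,\lambda}\ \lambda^Tf(x)\quad\text{s.t.}\quad x\in\Omega,\quad \lambda\ge0,\quad \sum_i\lambda_i=1.\tag{1.2}$$

The $x$-part of a solution of (1.2) is a *minimal weak efficient solution*. We call it a *minimal efficient solution* if it also lies in $E$. For bounded $\Omega$, they solved the K-K-T system of (1.2) by a combined homotopy interior point (CHIP) method, and they conjectured an extension to unbounded sets. Chang, Su and Wang [8] gave one under the coercivity condition $(x-\eta)^T\nabla f_i(x)\to+\infty$ as $\|x\|\to\infty$, for some $\eta\in\Omega$ and all $i$.

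Coercivity guarantees in advance that solutions exist. One would like a method that needs no such guarantee and finds a solution whenever there is one, as path following does for a single convex objective. We show that the difficulty of this task is governed by one geometric feature of the constraints.

**Definition 1.1.** Let $K\subset R^d$ be closed and convex with nonempty interior. An *asymptote* of $K$ is an affine subspace disjoint from $K$ and at distance zero from it. A *$K$-program* is a program (1.1) with $f$ affine and

$$\Omega=\{x:\ Cx\le c,\ \ A_jx+b_j\in K\ \ (j=1,\dots,r)\},$$

given together with a point $x^{(0)}$ such that $Cx^{(0)}<c$ and $A_jx^{(0)}+b_j\in\operatorname{int}K$ for all $j$.

Several kinds of constraints can be combined by taking $K$ to be a product. In complexity statements, $K$ is fixed and the other data are rational. If $K$ has an asymptote, we fix affine coordinates in $R^d$ in which some asymptote has rational equations. "Semialgebraic" refers to polynomials with rational coefficients in these coordinates. The usual coordinates serve for the second-order cone in $R^3$ and for the epigraph of the exponential.

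Our main result is the following dichotomy.

* **If $K$ has no asymptote**, a $K$-program has an efficient solution exactly when one explicit scalar convex program is solvable, and $f(E)$ is empty or contractible (Theorem 2.3). For $C^2$ convex constraint functions, a CHIP path approaches $E$ whenever $E\neq\emptyset$ (Proposition 2.4).
* **If $K$ has an asymptote**, deciding whether $E\ne\emptyset$ is NP-hard with two bounded objectives and one $K$-constraint. With $p$ unrestricted, so is deciding whether (1.2) has a stationary point (Theorem 2.8). With enough objectives, $E$ and $f(E)$ have the homotopy type of any prescribed finite complex (Theorem 2.9).

For semialgebraic $K$, the existence problem is $\exists\mathbb R$-complete in the second case, and NP-complete if the number of $K$-constraints is bounded. In the first case, and for a single objective in either case, it lies in $\exists\mathbb R\cap\text{co-}\exists\mathbb R$ (Theorems 2.11 and 2.12). Here $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems reducible in polynomial time to the real solvability of polynomial equations and inequalities. If arbitrary elementary analytic convex constraints are allowed, existence is undecidable (Theorem 2.14).

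A small example shows the mechanism:

$$\min\ (w+3u,\ w-3u)\quad\text{s.t.}\quad u^2\le w,\quad 1+\exp(-v)\le w.\tag{1.3}$$

Without the second constraint, the efficient and the weakly efficient pairs $(u,w)$ both form the arc $w=u^2$, $|u|\le 3/2$. The second constraint imposes the *open* condition $w>1$. By Lemma 2.5, it deletes part of the arc and creates no new solutions. Thus $E=E_w$ lies over $1<|u|\le3/2$ and is disconnected.

For convex polynomial data, an existence criterion was given by Lee, Sisarat and Jiao [14]. Ahmadi and Zhang [2] proved that testing attainment is NP-hard for nonconvex polynomial programs. We know of no earlier hardness result for existence in the convex multiobjective case. Hieu [10] recently proved that $E_w$ is connected for convex polynomial data, and left two questions open. The first, due to Yen [24, Question 9.8], asks whether $E$ can be disconnected for convex quadratic data. The second, see also [11], asks whether $E_w$ is connected for all convex data. Theorem 2.3(iii) and example (1.3) answer both in the negative.

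The first half of the dichotomy is assembled from classical tools [3, 5, 6, 12, 17, 19], and our main contribution is the second half. Letting one real parameter run through all truth assignments by piecewise linear iteration is a device used by Sugishita and Carvalho [23] for bilevel programs. Simulating multiplication on a very short curved arc is an idea of Miltzow and Schmiermann [18]. Our upper bounds use facial reduction [7], in the spirit of Ramana [20].

The hardness concerns exact efficiency and distance to the efficient set. When the objectives are bounded below, points that are efficient up to $\varepsilon$ in value still come from approximately minimizing $\sum_if_i$. Also, we do not claim polynomial bit complexity in the first half of the dichotomy.

## 2. Main Results

Put $e=(1,\dots,1)^T$ and $U=f(\Omega)+R^p_+$. A *stationary point* of (1.2) is a feasible pair $(x,\lambda)$ in which each member is optimal when the other is fixed. For $\Omega=\{x:g(x)\le0\}$ with $C^3$ data, the assumptions of [8] other than coercivity are:

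(A₁) $g(x^{(0)})<0$ for some $x^{(0)}$.

(A₂) At each feasible point, the active constraint gradients are linearly independent.

(A₃) Every $g_j$ is convex.

Under them, the stationary points are exactly the K-K-T points of (1.2).

We begin with programs that satisfy the following condition.

(T) Either (1.1) is a $K$-program and $K$ has no asymptote, or $\Omega=\{x:g(x)\le0\}$ and all $f_i,g_j$ are convex polynomials.

**Lemma 2.1.** *Under* (T), *the set $U$ is closed.*

**Proof.** Closed convex sets without asymptotes include polyhedra, are preserved by nonempty finite intersections and nonempty affine preimages, and have closed affine images ([12]; [16, Theorem 1, Proposition 6, Corollary 4]). This settles the first case, since $U$ is a projection of $\{(x,y):x\in\Omega,\ f(x)\le y\}$.

A convex polynomial bounded below on a nonempty set defined by convex polynomial inequalities attains its infimum there [5]. In the second case, apply this to $\min\{\theta:\theta\ge0,\ x\in\Omega,\ f(x)\le y+\theta e\}$, whose infimum is zero for $y\in\operatorname{cl}U$. □

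The next lemma rests on a known lower semicontinuity property (cf. [3]), whose proof we include.

**Lemma 2.2.** *Let $\Omega=\{x:g(x)\le0\}$, with all $f_i,g_j$ convex and real analytic on $R^n$. There is a continuous map $\sigma:U\to\Omega$ with $f(\sigma(y))\le y$.*

**Proof.** Write $S(y)=\{x\in\Omega:f(x)\le y\}$ as $\{x:h_i(x)\le b_i(y)\text{ for all }i\}$, where $h=(g,f)$ and $b(y)=(0,y)$. Michael's theorem [17] says that a lower semicontinuous map on a metric space, with nonempty closed convex values in $R^n$, has a continuous selection. So let $y^k\to y$ in $U$ and $x\in\operatorname{ri}S(y)$. It suffices to show that $\operatorname{dist}(x,S(y^k))\to0$.

Let $x+V$ be the affine hull of $S(y)$, and let $I$ index the inequalities active at $x$. For $i\in I$, the function $h_i$ is constant on $S(y)$ by convexity, and hence on $x+V$ by analyticity. Convexity then makes it invariant under all translations in $V$. The convex set $S_I=\{x':h_i(x')\le b_i(y),\ i\in I\}$ agrees with $S(y)$ near $x$, so it lies in $x+V$. Therefore

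$$S_I\cap(x+V^\perp)=\{x\}.$$

Project any point of $S(y^k)$ orthogonally onto $x+V^\perp$, obtaining $x^k$. Then $h_i(x^k)\le b_i(y^k)$ for $i\in I$. If $\|x^k-x\|\ge\varepsilon$ along a subsequence, the points of $[x,x^k]$ at distance $\varepsilon$ from $x$ accumulate in $S_I\cap(x+V^\perp)$, which is impossible. Hence $x^k\to x$. The other inequalities are strict at $x$, so $x^k\in S(y^k)$ for large $k$. □

**Theorem 2.3.** *Assume* (T), *and let $x^{(0)}\in\Omega$.*

(i) *$E\ne\emptyset$ if and only if the program*

$$\min\ e^Tf(x)\quad\text{s.t.}\quad x\in\Omega,\quad f(x)\le f(x^{(0)})+e\tag{2.1}$$

*has a solution, and every solution of* (2.1) *is efficient. Likewise, $E_w\neq\emptyset$ if and only if $\max_if_i$ attains its infimum on $\Omega$. If all $f_i$ are bounded below on $\Omega$, a minimal efficient solution exists.*

(ii) *$f(E)$ is empty or contractible.*

(iii) *If $\Omega$ is defined by finitely many convex real analytic inequalities on $R^n$, as it is in the polynomial case, then each of $E$ and $E_w$ is empty or contractible.*

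**Proof.** (i) Solutions of (2.1) are clearly efficient. If $x^*\in E$, the section $U\cap(f(x^*)-R^p_+)$ is a point. Since $U$ is closed and convex, all nonempty sections $U\cap(y-R^p_+)$ have the same recession cone. They are therefore compact, and (2.1) is solvable.

Minimizers of $\max_if_i$ are weakly efficient. If $x^*\in E_w$, then $\max_if_i\ge\min_if_i(x^*)$ on $\Omega$. So the closed set $\{\theta:\theta e\in U\}$ has a least element, and the infimum is attained.

For the last assertion, choose an $f_i$ with the smallest infimum, which is the value of (1.2). By Lemma 2.1 applied to $f_i$ alone, this infimum is attained at some $x'$. Minimizing $e^Ty$ on the compact section $U\cap(f(x')-R^p_+)$ gives the image of a minimal efficient solution.

(ii) The set $f(E)$ consists of the minimal points of $U$. By Peleg's theorem [19], the minimal points of a closed convex subset of $R^p$ form an empty or contractible set.

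(iii) Let $(Z,Y)$ be either $(E,f(E))$ or $(E_w,\partial U)$, with $Z\ne\emptyset$. In both cases $f(Z)\subset Y\subset U$, and $S(y)\subset Z$ for $y\in Y$. Moreover, $Y$ is contractible. In the first case this is (ii), and in the second $\partial U$ is the graph of a Lipschitz function over $e^\perp$.

For $x\in Z$, the segment from $x$ to $\sigma(f(x))$ lies in $S(f(x))\subset Z$. So the identity of $Z$ is homotopic to a map that factors through $Y$. □

Now we write the CHIP homotopy for (2.1). Let $\Omega=\{x:g(x)\le0\}$, $F=e^Tf$, $G=(g,\ f-f(x^{(0)})-e)$ and $z^{(0)}>0$. With $\times$ denoting the componentwise product, consider

$$\begin{pmatrix}(1-t)(\nabla F(x)+\nabla G(x)z)+t(x-x^{(0)})\\ z\times G(x)-t\,z^{(0)}\times G(x^{(0)})\end{pmatrix}=0,\qquad G(x)<0.\tag{2.2}$$

**Proposition 2.4.** *Assume* (T), (A₁) *and* (A₃), *with $C^2$ data. Then* (2.2) *defines a unique $C^1$ path $x(t)$, $0<t\le1$. If $E\ne\emptyset$, the path is bounded and all its cluster points as $t\downarrow0$ are efficient. Otherwise $\|x(t)\|\to\infty$.*

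**Proof.** Put $a=-z^{(0)}\times G(x^{(0)})>0$. We have $x(1)=x^{(0)}$. For $t<1$, eliminating $z$ shows that $x(t)$ is the unique minimizer of

$$(1-t)\Big(F(x)-t\sum_ja_j\log(-G_j(x))\Big)+\frac t2\|x-x^{(0)}\|^2.$$

The Hessian is positive definite for $0<t\le1$, so the path is $C^1$. As in [8], multiply the first equation by $(x-\eta)^T$, where $\eta$ is feasible for (2.1). Convexity gives

$$2(1-t)(F(x(t))-F(\eta))+t\|x(t)-\eta\|^2\le t\|x^{(0)}-\eta\|^2+2t\,e^Ta.$$

Thus every cluster point solves (2.1), and an optimal $\eta$ bounds the path. Apply Theorem 2.3(i). □

We turn to sets with an asymptote. The next three lemmas show that an asymptote imposes strict inequalities, while efficiency imposes nonconvex equations.

**Lemma 2.5.** *Let $B$ be convex, $O$ open, and $x\in B\cap O$. Then $x$ is efficient on $B\cap O$ if and only if it is efficient on $B$. The same holds for weak efficiency, and for minimizing $\lambda^Tf$ with $\lambda\ge0$.*

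**Proof.** If $x'\in B$ improves on $x$ in one of these senses, so does $x+\varepsilon(x'-x)$, by convexity. This point lies in $B\cap O$ for small $\varepsilon>0$. The converse is immediate. □

**Lemma 2.6.** *Let $K$ have an asymptote. Take a $K$-program with feasible set $B$, and let $O=\{x:h_j(x)>0,\ j=1,\dots,m\}$, where the $h_j$ are affine and positive at $x^{(0)}$. By adding variables, linear inequalities and one $K$-constraint, we obtain a $K$-program with the same objectives whose feasible set projects onto $B\cap O$. The projection has a continuous section. For rational data, the construction takes polynomial time.*

**Proof.** Let $\{a+Vv\}$ be an asymptote, with the vector $a$ and the matrix $V$ rational. Choose a rational $q\in\operatorname{int}K$ and put

$$\alpha(s,v)=a+s(q-a)+Vv.$$

The convex set $K'=K+\operatorname{range}V$ has interior $\operatorname{int}K+\operatorname{range}V$, which contains $q$. Also $a\in\operatorname{cl}K'\setminus K'$. So $a+s(q-a)$ lies in $\operatorname{int}K'$ for $0<s\le1$, and outside $K'$ for $s\le0$. In other words,

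$$\alpha(s,v)\in K\ \Rightarrow\ s>0,\qquad 0<s\le1\ \Rightarrow\ \alpha(s,v)\in\operatorname{int}K\text{ for some }v.\tag{2.3}$$

Include the constant $1$ among the $h_j$, and scale them so that $h_j(x^{(0)})=1$. Impose

$$x\in B,\qquad s\le h_j(x)\ \text{ for all }j,\qquad \alpha(s,v)\in K.\tag{2.4}$$

By (2.3), this set projects onto $B\cap O$. A strictly feasible point is $(x^{(0)},1/2,v^{(0)})$, for a rational $v^{(0)}$ depending only on $K$.

For the section, choose $v(1/l)$ by (2.3) for $l=1,2,\dots$, and interpolate linearly. Convexity gives $\alpha(s,v(s))\in K$ on $(0,1]$. Take $s=\min_jh_j(x)$ and $v=v(s)$. □

We call (2.4) the *restriction to $O$* of the *base program* on $B$. By Lemma 2.5, its efficient, weakly efficient and stationary points are exactly the feasible points lying over the corresponding points of the base program.

**Lemma 2.7.** *Let $u:B\to R^k$ and $W:B\to R$ be affine. Suppose that*

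$$W^*(\xi)=\min\{W(x):x\in B,\ u(x)=\xi\}$$

*is attained for all $\xi\in u(B)$, and that $W^*$ is Lipschitz in the maximum norm with constant less than $\mu/k$. For the objectives*

$$f_i=W+\mu u_i\quad(i\le k),\qquad f_{k+1}=W-\mu\sum_iu_i,$$

*we have $E=E_w=\{x\in B:W(x)=W^*(u(x))\}$.*

**Proof.** If $W(x)>W^*(u(x))$, a minimizer in the same fibre is strictly better in all objectives. Suppose instead that $W(x)=W^*(u(x))$. Let $x'\in B$ and $\delta=u(x')-u(x)$. If $\delta=0$, then $f(x')\ge f(x)$. Otherwise the numbers $\delta_1,\dots,\delta_k,-\sum_i\delta_i$ sum to zero, so the largest is at least $\|\delta\|_\infty/k$. The corresponding objective is strictly larger at $x'$ than at $x$. □

**Theorem 2.8.** *Let $K$ have an asymptote. For $K$-programs with one $K$-constraint and objectives bounded on $\Omega$, it is NP-hard to decide:*

(i) *for $p=2$, whether $E\ne\emptyset$, and whether $E_w\ne\emptyset$;*

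(ii) *for $p=3$, whether a minimal efficient solution exists;*

(iii) *for unrestricted $p$, whether* (1.2) *has a stationary point.*

*Unless* P = NP, *no polynomial-time algorithm finds a point within distance $1/4$ of $E_w$ for every solvable instance in* (i). *If $K=\{\gamma\le0\}$, where $\gamma$ is convex, $C^3$ and negative somewhere, these conclusions hold for instances satisfying* (A₁)–(A₃).

**Proof.** We reduce from 3-SAT with $n$ Boolean variables.

(i) Number the Boolean variables $0,\dots,n-1$. Put $T(\xi)=5\min(\xi,1-\xi)$ and

$$B=\{(x_0,\dots,x_n):x_k\le T(x_{k-1}),\ 1\le k\le n\},\qquad W(x)=-\sum_{k=1}^n10^{-k}x_k.$$

The set $B$ is a polyhedron. With $T^j$ denoting the $j$-th iterate, let

$$\psi_k(\xi)=\sum_{j=k}^n10^{-j}T^{j-k}(\xi)\quad(1\le k\le n),\qquad\psi_{n+1}=0.$$

Since $T$ is 5-Lipschitz, the terms with $j>k$ have total Lipschitz constant less than $10^{-k}$. So $\psi_k$ is strictly increasing for $k\le n$. The identity $\psi_k(\xi)=10^{-k}\xi+\psi_{k+1}(T(\xi))$ gives

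$$W(x)+\psi_1(T(x_0))=\sum_{k=1}^n\big[\psi_k(T(x_{k-1}))-\psi_k(x_k)\big].$$

On $B$, the right side is nonnegative, and it vanishes exactly when

$$x_k=T(x_{k-1}),\qquad k=1,\dots,n.\tag{2.5}$$

Thus, for $u(x)=x_0$, we have $W^*(\xi)=-\sum_{j=1}^n10^{-j}T^j(\xi)$, with Lipschitz constant less than 1. By Lemma 2.7, the base program with objectives $W\pm x_0$ has $E=E_w$ given by (2.5).

Give the two literals of variable $k$ the values $x_k$ and $1-x_k$. Define $O$ by requiring that $0<x_k<1$ for $0\le k\le n$, and that the three literal values of each clause sum to more than $7/10$. The point $x^{(0)}=e/2$ lies in $O$ and is strictly feasible for $B$. Restrict the base program to $O$, where the objectives are bounded.

If $x\in O$ satisfies (2.5), then $x_k\in(0,1/5)\cup(4/5,1)$ for $k<n$. Rounding gives a satisfying assignment, since three false literals sum to less than $3/5$. Conversely, take a satisfying assignment. Set $x_n=1/2$, and successively put $x_k=1-x_{k+1}/5$ if variable $k$ is true and $x_k=x_{k+1}/5$ otherwise. This point lies in $O$ and satisfies (2.5).

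This proves (i). An error of $1/4$ does not change the rounding, which proves the assertion about algorithms.

(ii) Add a variable $\rho\in[0,1]$ and the objective $f_3=\rho-3$. Since $f_1,f_2>-2$, the minimal weak efficient solutions are the feasible points with $\rho=0$. Such a point is efficient exactly when its other coordinates are efficient in (i).

(iii) Use a coordinate $x_0$ and coordinates $x_i,x_{-i}$ for the two literals of variable $i=1,\dots,n$. Let $B=\{x\ge0:e^Tx\le1\}$ and $f(x)=-x$. At a stationary point of the base program, $e^Tx=1$ and

$$\operatorname{supp}x\subset\operatorname*{argmax}_i\lambda_i\subset\operatorname{supp}\lambda\subset\operatorname*{argmax}_ix_i.$$

So the nonzero coordinates of $x$ are equal. Conversely, every such $x$ with $e^Tx=1$ is stationary with $\lambda=x$. Define $O$ by

$$\frac{x_0}2<x_i+x_{-i}<\frac{3x_0}2\quad(1\le i\le n),\qquad\sum_{l\in J}x_l>\frac{x_0}2\quad\text{for each clause }J.$$

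A strictly feasible point has $x_0=1/(n+2)$ and all other coordinates equal to $x_0/2$. A stationary $x$ lies in $O$ exactly when $x_0>0$ and its nonzero literals form a satisfying assignment. Restriction to $O$ proves (iii).

Finally, let $K=\{\gamma\le0\}$ as in the statement. Then $\operatorname{int}K=\{\gamma<0\}$, so (A₁) and (A₃) hold. If $\gamma(\alpha(s,v))=0$ at a feasible point, its gradient in $v$ is nonzero, by (2.3) and convexity. No other constraint involves $v$. So (A₂) reduces to the independence of the active linear constraints.

The active base constraints are independent on $B\cap O$. In (iii), $B$ is a simplex. In (i) and (ii), the two constraints bounding $x_k$ are active together only if $x_k=5/2$, so the active system is triangular.

Now replace each $h_j$ in (2.4) by $h_j-\varepsilon^j$. A minimal linear dependence among active gradients must involve one of these inequalities. Summing the corresponding equations shows that $\varepsilon$ is a root of a nonzero integer polynomial. By Cramer's rule, its coefficients can be bounded by $2^L$, with $L$ polynomial in the input length. Such a polynomial has no root in $(0,2^{-L-1}]$. Take $\varepsilon=2^{-L-1}$, after enlarging $L$ so that all $h_j$ exceed $2^{-L}$ at $x^{(0)}$ and at the points constructed from satisfying assignments. This is possible with $L$ polynomial, because those points have polynomial encoding length. The set $O$ shrinks but retains these points, so the reductions remain valid. □

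The same lemmas control the topology of the solution set.

**Theorem 2.9.** *Let $K$ have an asymptote, and let $P\subset R^k$ be a nonempty finite union of convex polytopes. There is a $K$-program with $k+1$ bounded objectives and one $K$-constraint such that $E=E_w$, and both $E$ and $f(E)$ are homotopy equivalent to $P$.*

**Proof.** Write $P=\bigcup_iP_i$, and let $\delta_i$ be the distance to $P_i$ in the maximum norm. For small $\varepsilon>0$, the convex sets $\{\delta_i<\varepsilon\}$ have the same nerve as the $P_i$. By the nerve theorem, their union $N$ is homotopy equivalent to $P$. The functions

$$\varphi=\varepsilon+\max_i\sum_{j\ne i}\delta_j,\qquad\chi=\sum_j\delta_j$$

are maxima of finitely many affine functions, and $N=\{\varphi>\chi\}$.

Apply Lemma 2.7 to $B=\{(u,w):w\ge\varphi(u)\}$, with $W=w$ and $\mu$ large. Let $O$ be the intersection of $\{w>\chi(u)\}$ with a large open box. The box should contain the graph of $\varphi$ over $N$, and a point with $w>\max(\varphi(u),\chi(u))$ to serve as $x^{(0)}$.

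After restriction to $O$, the set $E=E_w$ projects onto the graph of $\varphi$ over $N$. The projection has convex fibres and a continuous section, so it is a homotopy equivalence. Since $f$ is an invertible linear function of $(u,w)$, the set $f(E)$ is homeomorphic to $N$. □

To go beyond NP, we also use a curved part of the boundary of $K$.

**Lemma 2.10.** *Let $K$ have an asymptote, and let it be semialgebraic or have a $C^3$ boundary. There are a rational affine map $\beta:R^2\to R^d$ and a convex $C^3$ function $\varphi:[-1,1]\to(-1,1)$ with $\varphi''(0)>0$ such that, on $[-1,1]^2$,*

$$\beta(\xi,w)\in K\iff w\ge\varphi(\xi),\qquad\beta(\xi,w)\in\operatorname{int}K\iff w>\varphi(\xi).$$

**Proof.** In both cases, $\partial K$ has a dense relatively open subset that is a $C^3$ hypersurface with finitely many components. If its second fundamental form vanished identically, $\partial K$ would lie in finitely many hyperplanes. Then $K$ would be a convex union of closed cells of their arrangement, hence a polyhedron, and would have no asymptote.

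So some smooth boundary point $q$ has a tangent direction $a$ of nonzero normal curvature. Let $b$ be the inner normal. By the implicit function theorem, on a small rectangle the condition $q+\xi a+wb\in K$ describes the epigraph of a $C^3$ function with positive second derivative. Its graph avoids the top and bottom edges, and exactly the points above it correspond to $\operatorname{int}K$. These properties persist under small perturbations of $q,a,b$, which can therefore be taken rational. Rescale the rectangle by rational factors. □

We use the following published facts. The first two follow from quantifier elimination [4, Chapter 14] and Cauchy's root bound.

(F₁) Let a subset of $R$ be defined by a formula of length $\ell$ with at most two quantifier blocks and rational polynomials of bounded degree. Each nonzero boundary point has modulus between $2^{-2^N}$ and $2^{2^N}$, where $N$ is polynomial in $\ell$.

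(F₂) Sentences over $R$ with a bounded number of variables and bounded degrees can be decided in polynomial time, both in the bit model and with unit-cost real arithmetic.

(F₃) A problem belongs to $\exists\mathbb R$ if its positive instances are those having a real certificate accepted by a polynomial-time algorithm with unit-cost real arithmetic [9].

(F₄) It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $X_i=1$, $X_i+X_j=X_l$ and $X_iX_j=1$ has a solution in $[1/2,2]^n$ [1].

**Theorem 2.11.** *Let $K$ have an asymptote, and let it be semialgebraic or have a $C^3$ boundary. For $K$-programs with unrestricted $p$ and $r$, deciding whether $E\ne\emptyset$ is $\exists\mathbb R$-hard, even when $E=E_w$ and the objectives are bounded on $\Omega$.*

**Proof.** Take $\varphi$ from Lemma 2.10, and put $\kappa=\varphi''(0)$ and

$$D(\xi)=\varphi(\xi)+\varphi(-\xi)-2\varphi(0)=\kappa\xi^2+o(|\xi|^3).\tag{2.6}$$

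Fix an integer $\Gamma\ge1$ with $D(\xi)\le\Gamma\xi^2$ and $|D(\xi)-\kappa\xi^2|\le\Gamma|\xi|^3$ on $[-1,1]$.

Given a system as in (F₄), introduce unknowns $y_1,\dots,y_n$ and $\tau_0,\dots,\tau_{M+1}$, where $M$ is chosen below. Write $\tau=\tau_M$ and $\eta=\tau_{M+1}$. Require

$$0<\tau_0<\frac1{10\Gamma},\qquad0<\tau_{l+1}<D(\tau_l)\ \ (0\le l\le M),\qquad\frac\tau2-\eta<y_i<2\tau+\eta.\tag{2.7}$$

Replace the three kinds of equations, respectively, by

$$\begin{gathered}|y_i-\tau|<\eta,\qquad|y_i+y_j-y_l|<\eta,\\ D(2\tau-\eta)<D(y_i+y_j)-D(y_i-y_j)<D(2\tau+\eta).\end{gathered}\tag{2.8}$$

From (2.7) we get $\Gamma\tau_{l+1}<(\Gamma\tau_l)^2$. Hence $\tau<10^{-2^M}$ and $\eta<\Gamma\tau^2<\tau/10$. In particular, all unknowns and all arguments of $D$ lie in $(-1,1)$.

Suppose that $X$ solves the given system. Put $\tau_{l+1}=D(\tau_l)/2$ and $y=\tau X$, and let $\tau_0\downarrow0$. For each equation $X_iX_j=1$, (2.6) gives

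$$D(y_i+y_j)-D(y_i-y_j)=4\kappa\tau^2+o(\tau^3),\qquad D(2\tau\pm\eta)=4\kappa\tau^2\pm2\kappa^2\tau^3+o(\tau^3).$$

So (2.7) and (2.8) hold for small $\tau_0$.

Conversely, suppose that (2.7) and (2.8) hold, and put $X=y/\tau$. The middle term in the second line of (2.8) is $4\kappa\tau^2X_iX_j+O(\tau^3)$, and the outer terms are $4\kappa\tau^2+O(\tau^3)$. The constants depend only on $K$. Thus $X$ satisfies every equation up to $O(\tau)$. It lies within $\Gamma\tau$ of $[1/2,2]^n$ in the maximum norm, so its projection onto this box also satisfies every equation up to $O(\tau)$.

If the given system is unsolvable, the minimum over the box of the largest violation is positive. By (F₁), it is at least $2^{-2^N}$ with $N$ polynomial. Taking $M$ to exceed $N$ by a suitable constant gives a contradiction. Hence (2.7)–(2.8) is solvable exactly when the given system is.

It remains to build the $K$-program. Collect the unknowns in a vector $u\in R^k$. Let $\ell_1,\dots,\ell_m$ be the linear forms, including zero, that occur as arguments of $\varphi$ when $D$ is expanded. Then (2.7)–(2.8) is a system

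$$h_j\big(u,\varphi(\ell_1(u)),\dots,\varphi(\ell_m(u))\big)>0$$

with rational affine $h_j$. Define $B$, in variables $(u,w,\rho)$, by

$$\|u\|_\infty\le1,\quad0\le\rho\le Q,\quad|\ell_\nu(u)|\le1,\quad|w_\nu|\le1,\quad\beta(\ell_\nu(u),w_\nu)\in K\quad(\nu\le m).$$

For $W=\rho+\sum_\nu w_\nu$, we have $W^*(u)=\sum_\nu\varphi(\ell_\nu(u))$, with Lipschitz constant $O(m)$. By Lemma 2.7, the base program has $E=E_w$ given by $\rho=0$ and $w_\nu=\varphi(\ell_\nu(u))$.

Restrict it to $O=\{h_j(u,w)+\rho>0\text{ for all }j\}$. For a strictly feasible point, take $u=0$, every $w_\nu$ equal to a fixed rational number in $(\varphi(0),1)$, and $\rho=Q-1$, with the integer $Q$ large enough. The objectives are bounded. The restricted program has an efficient solution exactly when (2.7)–(2.8) is solvable. □

The matching upper bounds are as follows.

**Theorem 2.12.** *Let $K$ be semialgebraic. For $K$-programs, deciding whether $E\ne\emptyset$, or whether $E_w\ne\emptyset$, belongs to:*

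(i) *$\exists\mathbb R$ in general;*

(ii) *$\exists\mathbb R\cap\text{co-}\exists\mathbb R$ if $p=1$ or if $K$ has no asymptote;*

(iii) NP *if $r$ is bounded by a constant.*

*In particular, the problems in* (ii) *are not NP-hard unless* $\mathrm{coNP}\subset\exists\mathbb R$.

**Proof.** (i) Consider a scalar program $\min\{a^Tx:Mx+q\in\Pi\}$, where $\Pi$ is a product of copies of $K$ and half-lines. We claim that a feasible $\bar x$ is optimal exactly when there are vectors $y_1,\dots,y_l$, with $l\le\dim\Pi+1$, such that

* $M^Ty_i=0$ for $i<l$, and $M^Ty_l=a$;
* $\bar z=M\bar x+q$ minimizes $(y_1^Tz,\dots,y_l^Tz)$ lexicographically over $z\in\Pi$.

Sufficiency is immediate. For necessity, put $L=\{Mx+q\}$ and $\Pi_0=\Pi$. While $L\cap\operatorname{ri}\Pi_i=\emptyset$, separation [21, Theorem 11.2] gives a functional $y_{i+1}$ that is constant on $L$ and larger on $\operatorname{ri}\Pi_i$. Its minimizers over $\Pi_i$ form a convex set $\Pi_{i+1}$ of smaller dimension, with the same intersection with $L$. Once $L$ meets $\operatorname{ri}\Pi_i$, the subdifferential chain rule [21, Theorem 23.9] supplies the last vector. This proves the claim.

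The lexicographic order respects addition, so the second condition can be checked on each factor of $\Pi$ separately. By (F₂), this takes polynomial time. Now $\bar x$ is efficient exactly when it minimizes $e^Tf$ over $\{x\in\Omega:f(x)\le f(\bar x)\}$. It is weakly efficient exactly when $(\bar x,0)$ minimizes $\theta$ subject to $x\in\Omega$ and $f(x)\le f(\bar x)+\theta e$. Apply the claim and (F₃).

(ii) Let $p=1$. Apply (F₁) to the set of radii of cubes, centred at the origin, that contain an optimal solution. If a solution exists, one lies in the cube of radius $2^{2^N}$, where $N$ is polynomial and the cube contains $x^{(0)}$. This radius is computed by $N$ squarings. Nonexistence is therefore certified by a minimizer over the intersection of $\Omega$ with the cube, its certificate from (i), and a better point of $\Omega$. If $K$ has no asymptote, Theorem 2.3(i) reduces both problems to $p=1$.

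(iii) Replacing $K$ by a fixed power, assume there is one constraint $Ax+b\in K\subset R^d$. Let $J$ be the linear part of $f$. For a set $I$ of rows of $C$, put

$$P_I=\{Ax+b:Cx\le c,\ C_Ix=c_I\},\qquad Q_I=\{Ah:C_Ih\le0,\ Jh\le0,\ e^TJh\le-1\}.$$

For weak efficiency, replace the last two inequalities by $Jh\le-e$. Let $x\in\Omega$ have all rows in $I$ active, and put $z=Ax+b$. The condition

$$Q_I\cap R_+(K-z)=\emptyset\tag{2.9}$$

excludes every improving feasible direction, so it implies that $x$ is a solution. It is also necessary when $I$ is the full active set.

By [22, Theorem 10.2], the polyhedra $P_I$ and $Q_I$ have generators and defining inequalities each of polynomial encoding length. If (2.9) holds, Helly's theorem gives at most $d+1$ inequalities of $Q_I$ defining a polyhedron $Q'$ that misses $R_+(K-z)$. By Carathéodory's theorem, $z$ lies in a polyhedron $P'$ generated by at most $d+1$ of the generating points and directions of $P_I$.

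The certificate is $(I,P',Q')$. Linear programming verifies $P'\subset P_I$ and $Q_I\subset Q'$. By (F₂), we can test in polynomial time whether some $z\in P'\cap K$ has $Q'\cap R_+(K-z)=\emptyset$. □

**Corollary 2.13.** *Let $K$ be a nonpolyhedral closed convex semialgebraic cone with nonempty interior, such as the second-order cone in $R^3$, with coordinates as in Section 1. Deciding whether a $K$-program has an efficient solution is NP-complete for $p=2$, $r=1$, and $\exists\mathbb R$-complete for unrestricted $p$ and $r$.*

**Proof.** By Mirkil's theorem, every nonpolyhedral closed convex cone has an asymptote [16, Theorem 1 and Corollary 6]. Apply Theorems 2.8, 2.11 and 2.12. □

Finally, we let the constraint functions themselves be part of the input.

**Theorem 2.14.** *No algorithm decides whether $E\ne\emptyset$, or whether $E_w\neq\emptyset$, for programs satisfying* (A₁)–(A₃) *with three variables, two linear objectives and two constraints built from integers and variables by addition, multiplication, sine and the exponential.*

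**Proof.** Consider the ring generated by the integers and the functions $u$, $\sin u^k$ and $\sin(u\sin u^k)$, $k\ge1$. Laczkovich [13] proved that it is undecidable whether a given member $\Phi$ takes a positive value. The ring is invariant under $u\mapsto-u$, so the question remains undecidable on $u\ge0$.

By differentiating the expression for $\Phi$, we can compute an integer $N\ge1$ with $|\Phi''(u)|\le N(1+u^2)^N$. Put $\varphi(u)=(1+u^2)^{N+1}$. Then $\varphi''\ge|\Phi''|$, so both constraints of

$$\min\ (w,-u)\quad\text{s.t.}\quad\varphi(u)-w\le0,\quad\varphi(u)-\Phi(u)-w+\exp(-v)\le0$$

are convex. A large $w$ gives (A₁). The first gradient is nonzero and only the second has a nonzero $v$-component, which gives (A₂).

On $\{w\ge\varphi(u)\}$, the efficient and the weakly efficient pairs are both given by $w=\varphi(u)$, $u\ge0$. Eliminating $v$ turns the second constraint into the open condition $w>\varphi(u)-\Phi(u)$. By Lemma 2.5, a solution exists exactly when $\Phi(u)>0$ for some $u\ge0$. □

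## References

[1] M. Abrahamsen, A. Adamaszek and T. Miltzow, The art gallery problem is ∃ℝ-complete, J. ACM 69 (2022), Article 4.

[2] A. A. Ahmadi and J. Zhang, On the complexity of testing attainment of the optimal value in nonlinear optimization, Math. Program. 184 (2020), 221-241.

[3] B. Bank, J. Guddat, D. Klatte, B. Kummer and K. Tammer, Non-Linear Parametric Optimization, Birkhäuser, 1983.

[4] S. Basu, R. Pollack and M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, 2006.

[5] E. G. Belousov and D. Klatte, A Frank-Wolfe type theorem for convex polynomial programs, Comput. Optim. Appl. 22 (2002), 37-48.

[6] H. P. Benson, Existence of efficient solutions for vector maximization problems, J. Optim. Theory Appl. 26 (1978), 569-580.

[7] J. M. Borwein and H. Wolkowicz, Regularizing the abstract convex program, J. Math. Anal. Appl. 83 (1981), 495-530.

[8] S. Chang, M. Su and J. Wang, Finding a minimal efficient solution of a convex multiobjective program via a CHIP method, J. Pure Appl. Math. Adv. Appl. 4(2) (2010), 221-227.

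[9] J. Erickson, I. van der Hoog and T. Miltzow, Smoothing the gap between NP and ∃ℝ, Proc. 61st IEEE FOCS (2020), 1022-1033.

[10] V. T. Hieu, A connectedness result for convex polynomial multi-objective optimization without boundedness, arXiv:2610.01029 (2026).

[11] V. T. Hieu, E. A. S. Köbis, M. A. Köbis and P. H. Schmölling, Unboundedness of the images of set-valued mappings having closed graphs: application to vector optimization, J. Global Optim. 91 (2025), 217-234.

[12] V. Klee, Asymptotes and projections of convex sets, Math. Scand. 8 (1960), 356-362.

[13] M. Laczkovich, The removal of π from some undecidable problems involving elementary functions, Proc. Amer. Math. Soc. 131 (2003), 2235-2240.

[14] J. H. Lee, N. Sisarat and L. Jiao, Multi-objective convex polynomial optimization and semidefinite programming relaxations, arXiv:1903.10137 (2019).

[15] Z. H. Lin, D. L. Zhu and Z. P. Sheng, Finding a minimal efficient solution of a convex multiobjective program, J. Optim. Theory Appl. 118 (2003), 587-600.

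[16] J. E. Martínez-Legaz, D. Noll and W. Sosa, Non-polyhedral extensions of the Frank-and-Wolfe theorem, arXiv:1805.03451 (2018).

[17] E. Michael, Continuous selections I, Ann. of Math. 63 (1956), 361-382.

[18] T. Miltzow and R. F. Schmiermann, On classifying continuous constraint satisfaction problems, Proc. 62nd IEEE FOCS (2021), 781-791.

[19] B. Peleg, Topological properties of the efficient point set, Proc. Amer. Math. Soc. 35 (1972), 531-536.

[20] M. V. Ramana, An exact duality theory for semidefinite programming and its complexity implications, Math. Program. 77 (1997), 129-162.

[21] R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[22] A. Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.

[23] N. Sugishita and M. Carvalho, Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable, arXiv:2510.21126 (2025).

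[24] N. D. Yen, Linear fractional and convex quadratic vector optimization problems, in: Recent Developments in Vector Optimization, Springer, 2012, 297-328.
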